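# The optimal backward error of accelerated iterative refinement for positive definite systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M=A+F$ be a symmetric positive definite approximation to a symmetric matrix $A$ for which iterative refinement converges, and let $K=\|M^{-1}\|\,\|F\|$. We determine the smallest backward error that $k$ steps of polynomially accelerated refinement can guarantee in exact arithmetic, when the spectral radius may be arbitrarily close to one. Relative to $\|F\|$, it has order $\min\{1,(\ln K/k)^2\}$ for $K\ge2$, and is asymptotic to $1-\operatorname{sech}(\ln K/(2k))$ as $K\to\infty$. A polynomial fixed in advance needs asymptotically twice as many steps, and a damped Chebyshev algorithm is asymptotically optimal among such polynomials. Hence the condition-free $O(1/k^2)$ rate known for unpreconditioned systems does not extend to refinement. We also prove that, in sufficiently large dimension, every deterministic algorithm using products with $A$ and $M$ and solves with $M$ needs $\Omega(\ln K)$ of these operations to halve the guarantee given by one solve. Finally, the lower bound for polynomial acceleration is realized, up to a constant, by computed Cholesky factors when the unit roundoff is sufficiently small.

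**Key words.** Iterative refinement, Chebyshev acceleration, backward error, lower bounds, mixed precision.

**AMS subject classifications.** 65F10, 65F05, 65G50, 65Y20

**1. Introduction.** A direct solver working in low precision delivers an approximate solution whose backward error is governed by the error in the factors. Iterative refinement reduces this error, at the price of one solve per step. Arioli and Scott [2] showed that Chebyshev acceleration can save many of these solves. Their estimate of the rate depends on the distance between the spectral radius of the iteration matrix and one, and says nothing as that distance tends to zero. Nevertheless, in their hardest tests [2, Table 5.2], the scaled residual falls by four orders of magnitude. We ask how much reduction can be guaranteed in this regime, and by which methods.

Without a preconditioner, the answer is known. Dereziński, Nakatsukasa and Rebrova [6] proved that, for every positive semidefinite system, Richardson's iteration has backward error at most $1/k$ and the best Krylov approximation has backward error $O(1/k^2)$. Dereziński, Mahoney, Meyer and Musco [5] gave the matching lower bound. They also showed that deterministic methods for general nonsymmetric systems must pay for the logarithm of the condition number. Chen et al. [4] treat diagonalizable matrices, with bounds containing a power of the condition number of the eigenvectors. Applied to a preconditioned system, these results concern the backward error of that system, which differs from the backward error of the original one [11, Section 7.2]. The analyses of GMRES-based refinement in [1, 3] concern the accuracy eventually reached and do not give an optimal number of solves.

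In this paper we settle the question for polynomial acceleration with positive definite factors. The remainder of this section fixes the notation and states the main theorem. Section 2 introduces a damped Chebyshev algorithm, and Section 3 proves matching upper and lower bounds. Section 4 treats methods that are not polynomial, Section 5 realizes the lower bound in floating-point Cholesky factorization, and Section 6 lists what remains open.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\sigma(\cdot)$ the spectral radius. We wish to solve $Ax=b$, with $b\ne0$, given the factors of $M=A+F$. Put
$$G=M^{-1}F,\qquad r(x)=b-Ax,\qquad x^{(0)}=M^{-1}b .$$
A refinement step maps $x$ to $x+M^{-1}r(x)=x^{(0)}+Gx$. These steps are performed exactly. After $k$ steps, any polynomial acceleration has an iterate in
$$\mathcal K_k=\{q(G)x^{(0)}:\ \deg q\le k\}.$$
This includes the algorithms of [2], and preconditioned conjugate gradients and GMRES with or without restarts.

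Let $\mathcal P(K)$ be the set of real systems, of any order, in which $M$ is symmetric positive definite, $F\neq0$ is symmetric, and
$$\sigma(G)<1,\qquad \|M^{-1}\|\,\|F\|\le K. \tag{1.1}$$
The first inequality is the convergence condition of [2]. For factors computed with unit roundoff $\varepsilon$, one may think of $K$ as $\varepsilon\kappa(M)$. We measure the error by
$$\gamma(x)=\frac{\|r(x)\|}{\|F\|\,\|x\|},\qquad \gamma(0)=\infty .$$
This is the norm of the smallest perturbation of $A$ that makes $x$ exact, divided by $\|F\|$. Since $r(x^{(0)})=Fx^{(0)}$, we have $\gamma(x^{(0)})\le1$. The stopping test in [2] uses $\beta(x)=\|r(x)\|/(\|A\|\|x\|+\|b\|)$. From $\|b\|\le\|A\|\|x\|+\|r(x)\|$ we obtain
$$\frac{g}{2+g}\le\beta(x)\le g,\qquad g=\frac{\|F\|}{\|A\|}\gamma(x). \tag{1.2}$$

The two quantities to be determined are
$$\Gamma_k(K)=\sup_{\mathcal P(K)}\ \inf_{x\in\mathcal K_k}\gamma(x),\qquad 
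\Gamma_k^{\rm fix}(K)=\inf_{\deg q\le k}\ \sup_{\mathcal P(K)}\gamma\big(q(G)x^{(0)}\big).$$
In the first, the polynomial may depend on the system, as in methods that minimize the backward error [6, 10]. In the second, it depends only on $k$ and $K$. Let
$$h(\lambda)=1-\operatorname{sech}\lambda=\tanh\lambda\,\tanh(\lambda/2).$$
This function increases on $[0,\infty)$ and, by the concavity of $\tanh$,
$$h(\lambda)\le\lambda^2/2,\qquad h(c\lambda)\le c^2h(\lambda)\quad(c\ge1). \tag{1.3}$$

THEOREM 1.1. *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge1$ and $K\ge2$,*
$$c_1\min\Big\{1,\frac{\ln^2K}{k^2}\Big\}\le\Gamma_k(K)\le\Gamma^{\rm fix}_k(K)\le c_2\min\Big\{1,\frac{\ln^2K}{k^2}\Big\}. \tag{1.4}$$
*Moreover, as $K\to\infty$, uniformly in $k\ge1$,*
$$\Gamma_k(K)=(1+o(1))\,h\Big(\frac{\ln K}{2k}\Big),\qquad \Gamma_k^{\rm fix}(K)=(1+o(1))\,h\Big(\frac{\ln K}{k}\Big). \tag{1.5}$$

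REMARK 1. For fixed $\eta\in(0,1)$, the number of steps needed to guarantee $\gamma\le\eta$ is therefore
$$(1+o(1))\,\frac{\ln K}{2\operatorname{arccosh}\big(1/(1-\eta)\big)},$$
and it is twice as large for a fixed polynomial. No such gap exists for the energy norm of the error, where worst-case conjugate gradients equals the best fixed polynomial [7]. Gaps between fixed and adaptive polynomials are known for GMRES on nonnormal matrices [15], and for backward error on indefinite systems [5].

REMARK 2. The following observation motivated the choice of $\gamma$. Let $\wp_k$ be the acceleration polynomial of [2]. If an eigenvalue of $G$ very near $1$ dominates, the residual hardly changes while the iterate grows by the factor $1+\wp_k'(1)$. Neglecting $\|b\|$, this predicts $\beta^{(k)}\approx\beta^{(0)}/(1+\wp_k'(1))$. Table 1.1 compares the prediction with the published data, and suggests that the reduction seen there comes from growth of the iterate. No proof below uses this heuristic.

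TABLE 1.1. *Scaled residuals after 200 steps for Boeing/crystk03, with $\beta^{(0)}=4.38\cdot10^{-8}$. Here $a$ is the major semi-axis of the ellipse in [2].*

| | No acceleration | $a=0.99$ | $a=0.9999$ | $a=0.999999$ |
|---|---|---|---|---|
| Reported in [2] | $2.18\cdot10^{-10}$ | $3.09\cdot10^{-11}$ | $3.79\cdot10^{-12}$ | $2.28\cdot10^{-12}$ |
| Predicted | $2.18\cdot10^{-10}$ | $3.09\cdot10^{-11}$ | $3.80\cdot10^{-12}$ | $2.29\cdot10^{-12}$ |

**2. Damped Chebyshev acceleration.** Choose $\lambda>0$, and put $\theta=\operatorname{sech}\lambda$ and $\eta=1-\theta=h(\lambda)$. The vector
$$x_\theta=(M-\theta F)^{-1}b=(I-\theta G)^{-1}x^{(0)}$$
solves $(A+\eta F)x_\theta=b$, so $\gamma(x_\theta)\le\eta$. This is the regularization idea of [6], with $\eta F$ in place of a multiple of the identity. The vector $x_\theta$ is the fixed point of the damped refinement step
$$\mathcal R(x)=\eta x^{(0)}+\theta\big(x+M^{-1}r(x)\big)=x^{(0)}+\theta Gx .$$

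To accelerate this step, we use the Chebyshev polynomials $T_j$ through the classical Fejér kernels $\Phi_j(z)=(1-T_j(z))/(1-z)$. These have degree $j-1$ and satisfy
$$\Phi_0=0,\qquad\Phi_1=1,\qquad\Phi_{j+1}=2z\Phi_j-\Phi_{j-1}+2. \tag{2.1}$$

ALGORITHM 2.1. *Damped Chebyshev refinement.*

*Set* $x^{(0)}=M^{-1}b$, $x^{(1)}=\mathcal R(x^{(0)})$, $\phi_0=0$, $\phi_1=1$.
**for** $j=1,\dots,k-1$ **do**
  $\phi_{j+1}=2\phi_j/\theta-\phi_{j-1}+2$;
  $x^{(j+1)}=\big((2\phi_j/\theta)\,\mathcal R(x^{(j)})-\phi_{j-1}x^{(j-1)}+2x^{(1)}\big)/\phi_{j+1}$.
**end for**

Each step requires one residual and one solve, and no inner products. Clearly $\phi_j=\Phi_j(1/\theta)$ and $x^{(j)}\in\mathcal K_j$. Define $\Psi_j=\theta\Phi_j/\phi_j$ for $j\geq1$. Since $x_\theta-x^{(1)}=\theta^2G^2x_\theta$, induction with (2.1) gives
$$x_\theta-x^{(j)}=\theta G^2\Psi_j(G)x_\theta. \tag{2.2}$$

LEMMA 2.1. *Let $\delta(s)=(s^2+4)/(2\cosh s-2)$. For $j\ge1$ and $z\in[-1,1]$,*
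$$|(1-\theta z)\Psi_j(z)|\le\eta\,\delta(j\lambda).$$
*The function $e^{s/2}\delta(s)$ decreases for $s>0$, and $\delta(6)<1/10$.*

*Proof.* We have $\phi_j=\theta(\cosh j\lambda-1)/\eta$, and $0\le\Phi_j\le j^2$ on $[-1,1]$. By (1.3),
$$0\le(1-\theta z)\Phi_j(z)=\eta\Phi_j(z)+\theta(1-T_j(z))\le j^2\lambda^2/2+2 ,$$
which proves the inequality. The logarithmic derivative of $e^{s/2}\delta(s)$ is $\frac12+2s/(s^2+4)-\coth(s/2)<0$. Finally, $\cosh6>201$. ∎

**3. Backward error analysis.** Scaling $M$ and $F$ together does not change $\gamma$ or (1.1), so in Sections 3.1 and 3.2 we take $\|F\|=1$. The matrix $G$ is self-adjoint in the inner product $v^TMw$, with spectrum in $(-1,1)$. The associated norm satisfies
$$\|v\|\le\sqrt K\,\|v\|_M,\qquad \|Gv\|_M\le\sqrt K\,\|v\|. \tag{3.1}$$
For any polynomial $\psi$, the relation $A=(M-\theta F)-\eta F$ shows that
$$x=x_\theta-G^2\psi(G)x_\theta\quad\Longrightarrow\quad r(x)=\eta Fx+Fv,\quad v=(I-\theta G)\psi(G)Gx_\theta. \tag{3.2}$$

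**3.1. Fixed damping.**

THEOREM 3.1. *Let $K\geq1$ and $\delta=\delta(k\lambda)<1$. For every system in $\mathcal P(K)$, Algorithm 2.1 gives*
$$\gamma(x^{(k)})\le h(\lambda)\Big(1+\frac{K\delta}{1-\delta}\Big).$$
*In particular, $\lambda=(2\ln K+6)/k$ gives $\gamma(x^{(k)})\le\frac{20}{9}(\ln K+3)^2/k^2$.*

*Proof.* By (2.2), we may use (3.2) with $\psi=\theta\Psi_k$ and $x=x^{(k)}$. On $[-1,1]$ we have $1-\theta z\ge\eta$, so Lemma 2.1 gives $|(1-\theta z)\psi|\le\eta\delta$ and $|z^2\psi|\le\delta$. Thus $x\ne0$. As $Gx=(I-G^2\psi(G))Gx_\theta$, it follows from (3.1) that
$$\|v\|\le\sqrt K\,\eta\delta\,\|Gx_\theta\|_M\le\frac{\sqrt K\,\eta\delta}{1-\delta}\|Gx\|_M\le\frac{K\eta\delta}{1-\delta}\|x\| .$$
This proves the first bound. For the stated $\lambda$, Lemma 2.1 gives $K\delta\le\delta(6)<1/10$, and we apply (1.3). ∎

REMARK 3. Suppose that $F$ is positive semidefinite, as can be arranged by shifting $A$ before it is factorized (cf. [9]). Then $F^{1/2}G=(F^{1/2}M^{-1}F^{1/2})F^{1/2}$, where the bracketed matrix is symmetric and has the eigenvalues of $G$. Repeating the proof with the seminorm $\|F^{1/2}v\|$ replaces $K$ by $1$, and $\lambda=6/k$ gives $\gamma(x^{(k)})\le20/k^2$. The unpreconditioned case $M=\|A\|I$ is of this kind. The logarithm in (1.4) is thus due to the indefiniteness of $F$.

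**3.2. Adaptive damping.** The last proof loses $\sqrt K$ twice. One loss can be avoided by trying two damping parameters and comparing the quadratic form of $F$ at the two damped solutions.

THEOREM 3.2. *Let $\lambda>0$ and $0<\tau\le1$, and suppose that $\xi=\delta(k\lambda/2)^2\sqrt{6K/\tau}<1$. Then*
$$\Gamma_k(K)\le\frac{1+\tau}{1-\xi}\,h(\lambda).$$

*Proof.* Put $\eta_1=h(\lambda)$ and $\eta_2=(1+\tau)\eta_1$. We may assume $\eta_2<1$, since otherwise $x^{(0)}$ satisfies the bound. For $i=1,2$, let
$$\theta_i=1-\eta_i,\qquad d_i(z)=1-\theta_iz,\qquad y_i=x_{\theta_i}.$$
On $[-1,1]$ we have $d_i\ge\eta_1$ and $d_2-d_1=\tau\eta_1z$. Hence $1/2\le d_1/d_2\le2$.

Let $\mu$ be the spectral measure of $x^{(0)}$ for $G$ in the $M$-inner product. Then $y_i^TFy_i=\int z\,d_i^{-2}\,d\mu$. For either value of $i$,
$$y_1^TFy_1-y_2^TFy_2=\tau\eta_1\int\frac{z^2(d_1+d_2)}{d_1^2d_2^2}\,d\mu\ \ge\ \frac34\,\tau\eta_1\int\frac{z^2}{d_i^3}\,d\mu .$$
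Choose the index with the larger $\|y_i\|$, and write $y,\eta,\theta,d$ for the corresponding quantities. The left-hand side is at most $2\|y\|^2$, and $\eta\le2\eta_1$. Therefore
$$\eta\int z^2d^{-3}\,d\mu\le6\|y\|^2/\tau. \tag{3.3}$$

With this $\theta$, take $m=\lceil k/2\rceil$ and $\psi=\Psi_m^2$ in (3.2). The polynomial $1-z^2\psi$ has degree at most $k+1$ and vanishes at $1/\theta$, so $x\in\mathcal K_k$. Since $\operatorname{arcsech}\theta\ge\lambda$, Lemma 2.1 gives $|\psi|\le\eta^2\delta^2/d^2$ with $\delta=\delta(k\lambda/2)$. By (3.3) and $d\ge\eta$,
$$\|v\|_M^2=\int z^2\psi^2\,d\mu\le\eta^3\delta^4\int z^2d^{-3}\,d\mu\le\eta^2\xi^2\|y\|^2/K .$$
Also $y-x=G(I-\theta G)^{-1}v$, whence $\|y-x\|_M\le\|v\|_M/\eta$. Now (3.1) yields $\|v\|\le\eta\xi\|y\|$ and $\|x\|\ge(1-\xi)\|y\|$. Thus (3.2) gives $\gamma(x)\le\eta/(1-\xi)$. ∎

**3.3. Best achievable backward error.** A diagonal similarity turns a symmetric tridiagonal Toeplitz matrix into one whose pseudospectra fill an ellipse [13]. We place this similarity inside a symmetric positive definite splitting.

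THEOREM 3.3. *Let $k\ge1$, $\nu\ge1$, $K>\nu^2$ and $\lambda=\ln(K/\nu^2)/(2k+3)$. There is a system in $\mathcal P(K)$ of order $2(k+2)$ such that, for all $x\in\mathcal K_k$ and $\alpha\in\mathbb R$,*
$$\|\alpha b-Ax\|\ge\frac{h(\lambda)}{\sqrt{1+\nu^{-4}}}\,\|F\|\,\|x\| .$$

*Proof.* Use the indices $0,\dots,k+1$. Let $J$ be tridiagonal, with zero diagonal and off-diagonal entries $1/2$. Put $D=\operatorname{diag}(\nu e^{j\lambda})$ and $B=DJD^{-1}$, and define
$$M=\begin{pmatrix}D^{-2}&0\\0&D^2\end{pmatrix},\qquad F=\begin{pmatrix}0&B^T\\B&0\end{pmatrix},\qquad b=\begin{pmatrix}D^{-1}e_0\\De_0\end{pmatrix}.$$
The nonzero diagonals of $B$ are $e^{\pm\lambda}/2$, so $\|F\|\le\cosh\lambda$. Hence
$$\|M^{-1}\|\|F\|\le\nu^2e^{(2k+3)\lambda}=K.$$
Both off-diagonal blocks of $M^{-1/2}FM^{-1/2}$ equal $J$, so $\sigma(G)=\|J\|<1$. The system belongs to $\mathcal P(K)$.

If $x=(Dy,D^{-1}y)$, then $Mx=(D^{-1}y,Dy)$ and $Fx=(D^{-1}Jy,DJy)$. Consequently, $\mathcal K_k$ consists of these vectors with $y=q(J)e_0$ and $\deg q\le k$. In particular $y_{k+1}=0$. Moreover,
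$$\alpha b-Ax=(D^{-1}\rho,D\rho),\qquad\rho=\alpha e_0-(I-J)y .$$
Let $w$ consist of the first $k+1$ entries of $Dy$, and let $S$ be the upper shift matrix of order $k+1$. For $0\le j\le k$, with $y_{k+2}=0$, we have $\rho_{j+1}=(y_j-2y_{j+1}+y_{j+2})/2$. The last $k+1$ entries of $D\rho$ therefore form the vector
$$\tfrac12e^{\lambda}(I-e^{-\lambda}S)^2w .$$
As $\|S\|\le1$, its norm is at least
$$\tfrac12e^\lambda(1-e^{-\lambda})^2\|w\|=(\cosh\lambda-1)\|w\|.$$
The result follows from $\|x\|^2\le(1+\nu^{-4})\|w\|^2$ and $\|F\|\le\cosh\lambda$. ∎

REMARK 4. Definiteness of $M$ is essential for the upper bounds. Let $E$ be the exchange matrix and $S$ the upper shift matrix, both of order $k+2$. Take the symmetric matrices $M=E/K$ and $F=ES^T$, with $b=Me_0$. Then (1.1) holds, and $G=KS^T$ is nilpotent. Discarding the first entry of $M^{-1}r(x)=e_0-x+KS^Tx$ shows that $\gamma(x)\ge1-1/K$ on $\mathcal K_k$, however large $k$ is.

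**3.4. Polynomials fixed in advance.** For a polynomial $q\neq0$, put
$$f(z)=\frac{1/q(z)-1+z}{z}.$$

LEMMA 3.4. *Let $K>2$, and suppose that $\gamma(q(G)x^{(0)})\le\eta<\infty$ throughout $\mathcal P(K)$. Then $f$ extends continuously to $(-1,1)$, satisfies $|f|\le\eta$ there, and*
$$|f(z_1)-f(z_2)|\le\frac{\eta\,(z_1-z_2)}{K-2}\qquad(-1<z_2<0<z_1<1). \tag{3.4}$$

*Proof.* The scalar system $M=1$, $F=z$, with $0<|z|<1$, shows that $q(z)\ne0$ and $|f(z)|\le\eta$. Since $f$ is rational, its singularity at $0$ is removable.

Now let $t=K-1$ and
$$M=\begin{pmatrix}1/t&0\\0&t/|z_1z_2|\end{pmatrix},\qquad F=\begin{pmatrix}(z_1+z_2)/t&1\\1&0\end{pmatrix}.$$
Then $G$ has eigenvalues $z_1,z_2$, while $\|M^{-1}\|=t$ and $\|F\|\le1+1/t$. Thus (1.1) holds. Choose $b$ so that $x=q(G)x^{(0)}$ is the second coordinate vector. Then $r(x)=Ff(G)x$.

Write $f(G)=c_0I+f[z_1,z_2]\,G$, where $f[z_1,z_2]$ is the divided difference. Since $x^TFx=0$ and $x^TFGx=t$, we obtain
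$$\eta\ge\frac{|x^Tr(x)|}{\|F\|}\ge\frac{t^2}{t+1}\,|f[z_1,z_2]|\ge(K-2)\,|f[z_1,z_2]| .\qquad∎$$

THEOREM 3.5. *For $K\ge300$ and $k\ge1$,*
$$\Gamma_k^{\rm fix}(K)\ge h\Big(\frac1{k+2}\ln\frac{K-2}{9\ln^2K}\Big).$$

*Proof.* Fix $q$ of degree at most $k$, and let $\eta$ be its worst-case error, which is positive by Theorem 3.3. We may assume $\eta<h(\ln K/k)$. Then $\eta<1$ and $\eta\le\ln^2K/(2k^2)$.

Put $\rho=\eta/(K-2)$ and $\alpha=f(0)$, so that $|\alpha|\le\eta$. Letting one of the points in (3.4) tend to zero gives $|f-\alpha|\le\rho$ on $(-1,1)$. With $\theta=1-\alpha>0$ and $d(z)=1-\theta z$, it follows that
$$|1/q-d|\le\rho\quad\text{on }(-1,1).$$
Define $a\in(0,1]$ and $\ell>0$ by
$$1-\theta a=h(\ell)=\max\{\alpha,2\rho\}\le\eta .$$
On $(-a,a)$ we have $d\ge2\rho$, and therefore $|q|\le2/d$. The polynomial
$$P=d(1-dq)=dq\,(1/q-d)$$
has degree at most $N=k+2$, satisfies $|P|\le2\rho$ on $[-a,a]$, and has $P'(1/\theta)=-\theta$.

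We use the following extremal property [14, Chapter 2]: if $\deg p\le N$ and $|p|\le1$ on $[-1,1]$, then $|p'(y)|\le T_N'(y)$ for $y\ge1$. Apply it to $P(ay)/(2\rho)$ at $y=1/(\theta a)=\cosh\ell$. This gives
$$e^{-\ell}\le\theta a\le2\rho\,T_N'(\cosh\ell)\le2\rho N^2e^{(N-1)\ell}.$$
Since $N\le3k$, we have $2\rho N^2\le9\ln^2K/(K-2)$. The resulting lower bound on $\ell$, together with $\eta\ge h(\ell)$, proves the theorem. ∎

REMARK 5. Lemma 3.4 shows why Algorithm 2.1 is damped. For the $k$th iterate of [2], $q=(1-z\wp_k)/(1-z)$ and $f=(1-z)\wp_k/(1-z\wp_k)$. As $\wp_k$ is even or odd, $|f(z)|$ tends to $1$ or $\infty$ when $z\to-1$. Thus no ellipse centred at the origin guarantees a value of $\gamma$ below $1$ on $\mathcal P(K)$.

Moving the centre still leaves a large loss. Suppose that $\wp_k(1)=1$, that $|\wp_k|\le1$ on $[-1,1]$, and that $\wp_k$ has a zero in $(-1,0)$. Then $f$ vanishes at that zero, whereas $f(1)=1/(1+\wp_k'(1))\ge1/(1+k^2)$. By (3.4), the worst-case error of the $k$th iterate is at least $(K-2)/(2+2k^2)$. Damping replaces this linear dependence on $K$ by $\ln^2K$.

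**3.5. Proof of Theorem 1.1.** The upper bound in (1.4) follows from Theorem 3.1 and $\gamma(x^{(0)})\le1$. The lower bound follows from Theorem 3.3 with $\nu=1$, because $h(\lambda)\ge h(1)\min\{1,\lambda^2\}$.

For (1.5), put $L=\ln K$ and note that $\delta(s)\sim s^2e^{-s}$ as $s\to\infty$. In Theorem 3.1, take $k\lambda=L+3\ln L$, so that $K\delta=O(1/L)$. In Theorem 3.2, take $\tau=1/L$ and $k\lambda=L/2+5\ln L$, so that $\xi=O(L^{-1/2})$. By (1.3), these choices give both upper bounds uniformly in $k$.

For the lower bounds, use Theorem 3.3 with $\nu=L$, and Theorem 3.5. If $k\ge\sqrt L$, the arguments of $h$ in these theorems are $1-o(1)$ times those in (1.5), and (1.3) applies. If $k<\sqrt L$, all the arguments tend to infinity, and all the values of $h$ tend to $1$. ∎

**4. Methods that leave the Krylov space.** An algorithm might apply $M^{-1}$ twice in succession, multiply by $M$, or use vectors unrelated to $b$. A *call* will mean the evaluation of $Av$, $Mv$ or $M^{-1}v$ at any vector $v$. We show that this freedom does not remove the logarithm.

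THEOREM 4.1. *Let $k\ge1$, $n\ge2k+5$ and $0<\omega\le1/20$. Consider a deterministic algorithm that receives $b\in\mathbb R^n\setminus\{0\}$, accesses the matrices through at most $k$ calls, and returns a vector $x$. There is a system in $\mathcal P(2\omega^{-10(k+1)})$ with this right-hand side for which*
$$\sigma(G)\le4\omega\qquad\text{and}\qquad\gamma(x)\ge1-17\omega .$$

Algorithm 2.1 makes $2k+1$ calls. Hence, for each fixed $\eta\in(0,1)$ and unrestricted dimension, the number of calls needed to guarantee $\gamma\le\eta$ deterministically on $\mathcal P(K)$ is $\Theta(\ln K)$ as $K\to\infty$. This remains true if $\sigma(G)$ is required to lie below any fixed positive constant.

We first construct matrices for which all short products of $A$, $M$ and $M^{-1}$ fail. We then use a resisting oracle in the manner of Nemirovsky and Yudin [12].

**4.1. The blocks of $M$.** Put $R=\omega^{-2}$. For a *level* $d\in\{0,\dots,k+1\}$, define a two-sided sequence, a variant of the log-normal moments, by
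$$m_0=1,\qquad m_{p+1}=t_pm_p,\qquad t_p=\begin{cases}R^{p+3d},&p\ge-1,\\ R^{p-3d},&p\le-2.\end{cases}$$
Since $t_{p+1}\ge Rt_p$, the sequence $\ln m_p-\frac12p^2\ln R$ is convex. Therefore $m_p\le\omega^{s^2}\sqrt{m_{p-s}m_{p+s}}$ for all integers $p,s$.

Consider the Hankel matrices $(m_{i+j})$ and $(m_{i+j+1})$, with $|i|,|j|\le k+1$. After symmetric scaling to unit diagonal, their off-diagonal row sums are at most $2\omega/(1-\omega)\le3\omega$. Both are positive definite.

Order the indices as $0,-1,1,-2,2,\dots$, and let $I+E$ be the first scaled matrix. It has an upper triangular Cholesky factor $C$ with
$$C^TC=I+E,\qquad\|C-I\|\le4\omega. \tag{4.1}$$
To see this, let $\operatorname{up}$ retain the strict upper triangle and half the diagonal. In the norm $\max\{\|X\|_1,\|X\|_\infty\}$, the map $X\mapsto\operatorname{up}(E-X^TX)$ preserves the ball of radius $4\omega$, since $3\omega+16\omega^2\le4\omega$. By Brouwer's theorem it has a fixed point, and $C=I+X$ satisfies (4.1).

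Put $u_j=Ce_j$ and $w_j=\sqrt{m_{2j}}\,u_j$, so that $u_0=e_0$ and $w_i^Tw_j=m_{i+j}$. Define the symmetric positive definite block $M_d$ by $w_i^TM_dw_j=m_{i+j+1}$. For $j\le k$ we then have $M_dw_j=w_{j+1}$, that is,
$$M_du_j=\mu_ju_{j+1},\qquad\mu_j=\sqrt{t_{2j}t_{2j+1}} .$$
The $\mu_j$ increase with $j$, and
$$\mu_j\le\omega\quad(j<0),\qquad\mu_j\ge1/\omega\quad(j\ge0). \tag{4.2}$$

We need three estimates for the inverse. First, if $x=Cy$, diagonal dominance gives $x^TM_dx\ge(1-3\omega)\sum_jt_{2j}y_j^2$. As $t_{2j}\ge R^{-5(k+1)}$,
$$\|M_d^{-1}\|\le\frac{(1+4\omega)^2}{1-3\omega}R^{5(k+1)}\le2\omega^{-10(k+1)}. \tag{4.3}$$
Next, $e_0^TM_d^{-1}e_0=w_0^Tw_{-1}=m_{-1}$. Finally, if $1\le i=|j|\le k$, then $e_j$ lies in the span of the $u_l$ with $|l|\le i$. Hence $\|M_d^{-1}e_j\|\le\|C\|\|C^{-1}\|/\mu_{-i-1}$. The last two estimates read
$$e_0^TM_d^{-1}e_0=R^{1-3d},\qquad e_j^TM_d^{-1}e_j\le\tfrac32R^{2i+3/2+3d}. \tag{4.4}$$

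**4.2. Joining the blocks.** Call the coordinates of a block *vertices*. Vertex $j$ of a block of level $d$ has *index* $j$ and *depth* $d+|j|$. Start with one block of level $0$, and call its vertex of index $0$ the *root*. To every vertex $v$ of nonzero index and depth at most $k$, attach a new block whose level is the depth of $v$ plus one. Denote the vertex of index $0$ in that block by $v'$. Repeating this procedure gives a finite tree of blocks.

Let $\widehat M$ be the direct sum of the blocks. Let $\widehat F$ exchange $e_v$ and $e_{v'}$ for every such pair and annihilate the other coordinate vectors. Thus $\widehat F$ is symmetric and $\|\widehat F\|=1$. Put $\widehat A=\widehat M-\widehat F$, and let $e$ be the coordinate vector of the root.

Let $V_i$ be the span of the $e_v$ of depth at most $i$. By the triangularity of $C$, it is also the span of the corresponding $u_v$. Hence
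$$\widehat A,\ \widehat M,\ \widehat M^{-1}\ \text{ map }V_i\text{ into }V_{i+1}\qquad(0\le i\le k). \tag{4.5}$$

LEMMA 4.2. *For all $x$, we have $|x^T\widehat Fx|\le4\omega\,x^T\widehat Mx$. For $x\in V_k$ and $\alpha\in\mathbb R$, we have $\|\alpha e-\widehat Ax\|\ge(1-17\omega)\|x\|$.*

*Proof.* Let $X_\Lambda$ be the $\widehat M$-norm of the part of $x$ in a block $\Lambda$. For $v\in\Lambda$, the Cauchy–Schwarz inequality gives $|x_v|\le(e_v^T\widehat M^{-1}e_v)^{1/2}X_\Lambda$.

Suppose that $v$ has index $\pm i$ in a block $\Lambda$ of level $d$. Then $v'$ lies in a block $\Lambda'$ of level $d+i+1$. By (4.4),
$$(e_v^T\widehat M^{-1}e_v)(e_{v'}^T\widehat M^{-1}e_{v'})\le\tfrac32R^{-i-1/2}\le\omega^{2i}.$$
Thus $2|x_vx_{v'}|\le\omega^i(X_\Lambda^2+X_{\Lambda'}^2)$. Each block has at most one parent, and at most two children for each $i$. Summing over the pairs gives the first assertion, because $\omega+2\omega/(1-\omega)\le4\omega$.

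For the second, let $C$ now denote the direct sum of the Cholesky factors. Write $x=Cy$, with $y\in V_k$. Then $\widehat Mx=CWy$, where $W$ maps $e_j$ to $\mu_je_{j+1}$ within each block. Since $Ce=e$,
$$\alpha e-\widehat Ax=C\rho+(\widehat FC-C\widehat F)y,\qquad\rho=\alpha e-Wy+\widehat Fy. \tag{4.6}$$
Split $y=y_-+y_+$ into its entries of negative and of nonnegative index. Let $\rho_0$ collect the entries of $\rho$ of index $0$ other than the root, and let $\rho_+$ collect those of positive index.

If $v$ has negative index and depth at most $k$, then
$$y_v=\rho_{v'}+\mu_{-1}y_{v''},$$
where $v''$ is the vertex of index $-1$ in the block of $v'$, and $\mu_{-1}$ belongs to that block. The map $v\mapsto v''$ is injective. By (4.2), $\|y_-\|\le\|\rho_0\|+\omega\|y_-\|$.

If $v$ has index $j\ge0$ and depth at most $k$, let $s$ be the vertex of index $j+1$ in the same block. Then
$$\mu_jy_v=y_{s'}-\rho_s,$$
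where $y_{s'}$ is taken as zero if no block is attached to $s$. The vertices $s'$ are distinct and have index $0$. By (4.2), $\|y_+\|\le\omega(\|y_+\|+\|\rho_+\|)$.

Together these inequalities give $\|\rho\|\ge(1-\omega)\|y\|$. By (4.1) and (4.6),
$$\|\alpha e-\widehat Ax\|\ge\big((1-4\omega)(1-\omega)-8\omega\big)\|y\|\ge\frac{1-13\omega}{1+4\omega}\|x\|\ge(1-17\omega)\|x\|.\qquad∎$$

**4.3. Proof of Theorem 4.1.** Take the direct sum of $n$ copies of the tree, retaining the notation $\widehat A,\widehat M,\widehat F$. While answering the calls, we construct a linear isometry $Q$ from a subspace $U\subset\mathbb R^n$ into this sum. Initially $U=\operatorname{span}\{b\}$, and $Q$ maps $b/\|b\|$ to the root of the first copy.

Suppose that the algorithm submits $v$. If $v\notin U$, extend $Q$ by mapping the normalized component of $v$ orthogonal to $U$ to the root of an unused copy. Apply the requested matrix $\widehat A$, $\widehat M$ or $\widehat M^{-1}$ to $Qv$, obtaining $w$. If $w\notin Q(U)$, extend $Q$ again, by mapping a unit vector orthogonal to $U$ to the normalized component of $w$ orthogonal to $Q(U)$. Return $Q^{-1}w$.

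By (4.5), after $i\le k$ calls, $Q(U)$ lies in the sum of the spaces $V_i$ of the copies used. Treat the output $x$ as one further call to $A$. Then $Qx$ lies in the sum of the spaces $V_k$, and finally $\dim U\le2k+3$. Extend $Q$ to all of $\mathbb R^n$ so that its range also contains a pair $e_v,e_{v'}$ from an unused copy. Define
$$M=Q^T\widehat MQ,\qquad F=Q^T\widehat FQ .$$

All the answers are correct for these matrices. For products this is immediate. For a solve, $Qz=\widehat M^{-1}Qv$ implies $Mz=v$. The algorithm is deterministic, so it returns $x$ on this system.

We have $\|F\|=1$. The bound (4.3) and the first assertion of Lemma 4.2 pass to the compression, giving the stated bounds on $K$ and $\sigma(G)$. Finally, $Q(b-Ax)=Qb-\widehat AQx$. Applying the second assertion of Lemma 4.2 in each copy gives $\gamma(x)\ge1-17\omega$. ∎

**5. An example with computed Cholesky factors.** So far $F$ has been a freely chosen perturbation. We now obtain it from rounding errors. We assume binary arithmetic with unit roundoff $\varepsilon$, rounding to nearest, and no underflow or overflow. The matrix is rounded to this precision and factorized by the outer product form of Cholesky's algorithm. Refinement uses the original matrix and is exact.

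THEOREM 5.1. *Fix $k\ge1$ and $K\ge2$. For all sufficiently small $\varepsilon$, there is a symmetric positive definite system $\widetilde A\widetilde x=\widetilde b$ of order $6(k+2)$ with the following properties. The factorization succeeds, the product $\widetilde M$ of the computed factors satisfies $\kappa(\widetilde M)\le9K/\varepsilon$, and iterative refinement converges. However, every $\widetilde x\in\mathcal K_k$ satisfies*
$$\beta(\widetilde x)\ge\frac{\varepsilon}{17}\,h\Big(\frac{\ln K}{2k+3}\Big).$$

*Proof.* Take the system of Theorem 3.3 with $\nu=1$. After scaling and an orthogonal change of basis, $F$ is diagonal, $\|F\|=1$ and $\|M^{-1}\|\le K$. Constants in the $O(\cdot)$ terms below may depend on this fixed system.

Choose an even integer $t>\|M\|$, and write $tI-M/2=YY^T$ with $Y$ square. Let $\widetilde Y$ be $\sqrt\varepsilon\,Y$ rounded to floating point. Define
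$$\widetilde A=\begin{pmatrix}I&0&I\\0&I&\widetilde Y^T\\I&\widetilde Y&(1+t\varepsilon)I-\frac\varepsilon2F\end{pmatrix},\qquad 
Z=\begin{pmatrix}I&0&0\\0&I&0\\I&\widetilde Y&I\end{pmatrix},\qquad
\widetilde b=\begin{pmatrix}0\\0\\\frac\varepsilon2b\end{pmatrix}.$$

Floating-point numbers in $[1,2)$ have spacing $2\varepsilon$, so rounding $\widetilde A$ simply deletes the term containing $F$. Elimination of the first block is exact and leaves $t\varepsilon I$ in the last diagonal block. Elimination of the second block has unit pivots and exact multipliers. Its updates act on numbers of size $O(\varepsilon)$, and leave $\frac\varepsilon2M+O(\varepsilon^2)$.

This last matrix is positive definite, with condition number bounded as $\varepsilon\to0$. For small $\varepsilon$, its Cholesky factorization succeeds, with backward error $O(\varepsilon)$ times its norm [8, Chapter 10]. Therefore
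$$\widetilde M=Z\operatorname{diag}(I,I,\tfrac\varepsilon2M')Z^T,\qquad\widetilde A=Z\operatorname{diag}(I,I,\tfrac\varepsilon2A')Z^T,$$
where $M'=M+O(\varepsilon)$ and $A'=A+O(\varepsilon)$. For small $\varepsilon$, it follows that $\widetilde A$ is positive definite and that refinement converges. Also $\|\widetilde A\|\to2$, $\|\widetilde M\|\to2$, and $\|\widetilde M^{-1}\|\le(4+o(1))K/\varepsilon$.

The Krylov space of the large system consists of the vectors $\widetilde x=(-x,-\widetilde Y^Tx,x)$, where $x$ is in the Krylov space of $(A',M',b)$. For these vectors,
$$\|\widetilde x\|=(\sqrt2+o(1))\|x\|,\qquad\|\widetilde b-\widetilde A\widetilde x\|=\tfrac\varepsilon2\|b-A'x\| .$$
In Theorem 3.3, the $k+1$ vectors generating $\mathcal K_k$ are linearly independent, so this subspace depends continuously on the matrices. That theorem bounds the distance from $Ax$ to $\operatorname{span}\{b\}$. Hence, uniformly on the perturbed subspace,
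$$\|b-A'x\|\ge(1-o(1))\,\frac{h(\lambda)}{\sqrt2}\,\|x\|,\qquad\lambda=\frac{\ln K}{2k+3}.$$
Thus $g\ge(1-o(1))\varepsilon h(\lambda)/8$ in (1.2), and $\beta(\widetilde x)\ge(1-o(1))\varepsilon h(\lambda)/16$. ∎

**6. Conclusions.** For symmetric systems with positive definite factors and convergent refinement, acceleration can reduce the backward error at a rate independent of the spectral radius. The optimal polynomial rate has order $\min\{1,(\ln K/k)^2\}$. Algorithm 2.1 attains this order at essentially the cost per step of ordinary refinement. As $K\to\infty$, choosing the polynomial adaptively saves a factor of two in the number of steps, and no polynomial method saves more. Shifting so that the factorization error is semidefinite removes the logarithm.

Three questions remain. Theorem 4.1 is sharp in order for each fixed reduction $\eta$, but we have not determined the joint dependence on $\eta$ and $K$ for methods outside the Krylov space. That theorem also leaves open whether randomization helps. Finally, our upper bounds assume exact refinement steps, and a rounding error analysis of Algorithm 2.1 remains to be done.
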